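# BFGS UPDATES WITH TWO OR MORE EXACT SECANT EQUATIONS CAN FAIL ON STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Funderlic and Golub split the BFGS update into a rank reduction and a rank restoration, and showed that its rank and definiteness properties persist when both have rank $k$. This paper shows that its convergence does not persist. Let the update use the last $k\ge2$ steps, with no safeguard against their near dependence, and let $n\ge k+2$. Fix a Wolfe line search with Armijo parameter below $1/2$ that accepts the unit step whenever it satisfies the strong Wolfe conditions. We construct a $C^\infty$ function on $R^n$, arbitrarily close to $\frac12\|x\|^2$ in any fixed $C^r$ norm, on which the method converges to a nonstationary point. The initial matrix is the exact Hessian, and every update is symmetric positive definite and satisfies all of its secant equations. For $k=2$, suitably chosen strong Wolfe steps produce such a failure in three variables. In two variables no Wolfe steps can produce it on a strongly convex function with bounded Hessian.

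**Key words.** BFGS update, rank reduction, rank restoration, multiple secant equations, Wolfe conditions, global convergence, counterexample

**AMS(MOS) subject classifications.** 65K05, 90C53, 65F30

## 1. Introduction.

Consider the problem of minimizing a twice continuously differentiable function $f:R^n\to R$ such that, for some constants $0<\mu\le L$,

$$\mu I\preceq\nabla^2f(x)\preceq LI\qquad\text{for all }x. \tag{1}$$

A quasi-Newton method maintains a positive definite matrix $H_j$ and, with $g_j:=\nabla f(x_j)$, sets

$$s_j:=-\alpha_jH_j^{-1}g_j,\qquad x_{j+1}:=x_j+s_j,\qquad y_j:=g_{j+1}-g_j. \tag{2}$$

The step length $\alpha_j>0$ is usually required to satisfy the *Wolfe conditions*

$$f(x_{j+1})\le f(x_j)+\eta_1g_j^Ts_j,\qquad g_{j+1}^Ts_j\ge\eta_2g_j^Ts_j. \tag{3}$$

We fix $0<\eta_1<1/2$ and $\eta_1<\eta_2<1$ throughout. The *strong* Wolfe conditions replace the second inequality by $|g_{j+1}^Ts_j|\le\eta_2|g_j^Ts_j|$. Powell [12] proved that under (1) and (3) the BFGS method converges to the minimizer from every $x_0$ and every positive definite $H_0$; see also [1].

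Chu, Funderlic and Golub [2] wrote the BFGS update as $H-M+P$, where subtracting $M$ reduces the rank and adding $P$ restores it. They allowed the higher rank modifications

$$M=HS(S^THS)^{-1}S^TH,\qquad P=Y\Lambda^{-1}Y^T,$$

where $S$ and $Y$ have $k$ independent columns and $\Lambda$ is symmetric. For positive definite $H$, they proved that $H-M+P$ is positive definite exactly when $P$ is positive semi-definite and $Y^TS$ is nonsingular [2, Corollary 3.4]. They also proposed using several vectors at once in a quasi-Newton method.

To do so, let $S_j$ and $Y_j$ hold the last $\min(k,j+1)$ steps and gradient differences, ending with $s_j$ and $y_j$. Because $(H-M)S=0$, the secant equations $H_{j+1}S_j=Y_j$ force $\Lambda=Y_j^TS_j$. The result is Schnabel's update [13],

$$H_{j+1}:=H_j-H_jS_j(S_j^TH_jS_j)^{-1}S_j^TH_j+Y_j(Y_j^TS_j)^{-1}Y_j^T. \tag{4}$$

We call (2) and (4) the *$k$-secant method*. We call a pair $(S,Y)$ *compatible* if $Y^TS$ is symmetric positive definite, and a run of the method compatible if all its pairs $(S_j,Y_j)$ are. Along a compatible run, every $H_j$ is symmetric positive definite and all the secant equations hold.

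Compatibility usually fails on a nonquadratic function, and much of the literature is concerned with repairing it. Schnabel [13] perturbs $Y_j$. Scieur, Liu, Pumir and Boumal [14] impose the equations in a least squares sense. Lee and Sun [7] symmetrize and shift the update. Gao and Goldfarb [5] replace $Y_j$ by Hessian-vector products, filter the steps, and extend Powell's theorem to the resulting method. It is also classical that multipoint secant methods become unstable when their steps approach linear dependence [11], and safeguards against this appear in [6, 7, 13].

These results leave open whether positive definiteness and a line search are enough when nothing needs repair. They are enough for $k=1$, even though the matrices may become very ill conditioned along the way. We show that they are not enough for any $k\ge2$. Our example is a compatible run on a nearly quadratic function. It therefore applies to every variant of (4) that intervenes only when $Y_j^TS_j$ fails to be symmetric positive definite.

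The counterexamples for the ordinary BFGS method in [3, 4, 10] use nonconvex functions. The closest result known to us is that of Liu, Wang, Wen, Yuan and Zhang [9]. They show that DFP, with specially chosen strong Wolfe steps, can fail on a strongly convex $C^2$ function with Hölder continuous Hessian. Our function is $C^\infty$, and for $n\ge k+2$ the line search is given in advance. The device of realizing prescribed gradients by localized corrections of a quadratic is not new; see [9], and see [8] for a related $C^\infty$ example on convergence order.

In §2 we show that the update (4) acts through a single hidden pair of vectors, and that two successive updates can imitate a rank reduction of $H^{-1}$ with no restoration. In §3 we use this to trap the iterates near a sequence of hyperplanes. We then examine the exact line search and, for $k=2$, the two lowest dimensions. In §4 we state what remains open.

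## 2. Preliminaries.

We work with inverse matrices $K=H^{-1}$. For positive definite $K$ and $\nu\ne0$, write

$$K/\nu:=K-\frac{K\nu\nu^TK}{\nu^TK\nu}.$$

This is Wedderburn's rank-one reduction [15]. It is positive semi-definite [2, Theorem 3.1], and its null space is spanned by $\nu$.

For a compatible pair and a symmetric positive semi-definite $K$, define

$$\mathcal U(K;S,Y):=\Pi K\Pi^T+S(Y^TS)^{-1}S^T,\qquad \Pi:=I-S(Y^TS)^{-1}Y^T. \tag{5}$$

If $K$ is positive definite, so is (5), and (4) is equivalent to $H_{j+1}^{-1}=\mathcal U(H_j^{-1};S_j,Y_j)$ [5, §3.1]. Formula (5) remains continuous at singular $K$. We allow $S$ and $Y$ to have no columns. The notation $\operatorname{span}(\cdots)$ refers to the listed vectors and the columns of the listed matrices.

LEMMA 2.1. *Let $(S,Y)$ be compatible.*

1. *We have $\mathcal U(K;S,Y)Y=S$. If $KY=S$, then $\mathcal U(K;S,Y)=K$.*
2. *For nonsingular $C$, we have $\mathcal U(K;SC,YC)=\mathcal U(K;S,Y)$.*
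3. *If $K$ is positive definite, $\nu\ne0$ and $S^T\nu=0$, then $\mathcal U(K/\nu;S,Y)=\mathcal U(K;S,Y)/\nu$.*

*Proof.* The first identity follows from $\Pi^TY=0$. If $KY=S$, then $\Pi K=K-S(Y^TS)^{-1}S^T$. This matrix annihilates $Y$, so multiplying it on the right by $\Pi^T$ does not change it. This proves part 1, and part 2 is immediate.

In part 3 we have $\Pi^T\nu=\nu$. Thus $\mathcal U(K;S,Y)$ maps $\nu$ to $\Pi K\nu$, and its quadratic form at $\nu$ is $\nu^TK\nu$. Substitution gives the result. □

Before each iteration, the matrix already satisfies the secant equations of the steps that will be retained. Suppose then that $K$ is positive semi-definite, $(S,Y)$ is compatible and $KY=S$. For a gradient $g$, define

$$c:=-(Y^TS)^{-1}S^Tg,\qquad \gamma:=g+Yc,\qquad u:=-K\gamma,\qquad q:=\gamma^TK\gamma. \tag{6}$$

Then

$$-Kg=Sc+u,\qquad S^T\gamma=0,\qquad Y^Tu=0,\qquad u^T\gamma=-q. \tag{7}$$

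In particular, $u\ne0$ if and only if $q>0$, and this holds if and only if $[S,Kg]$ has full column rank. When $S$ has one column, $q$ is the quantity used in [9] to analyze DFP.

The next lemma is a Gram–Schmidt calculation of the kind that underlies projected updates [6, 13].

LEMMA 2.2. (Hidden Pair Lemma) *Let $s=-\alpha Kg$ with $\alpha>0$. Write the new gradient as*

$$g_+=(1-\alpha)g+\alpha(\gamma+w),$$

*and let $y=g_+-g$. Then $([S,s],[Y,y])$ is compatible if and only if $S^Tw=0$ and $u^Tw>0$. In that case*

$$\mathcal U(K;[S,s],[Y,y])=\mathcal U(K;u,w).$$

*Proof.* We have $s=\alpha(Sc+u)$ and $y=\alpha(Yc+w)$. The same nonsingular column operation therefore takes $[S,s]$ to $[S,u]$ and $[Y,y]$ to $[Y,w]$. The criterion follows from

$$[Y,w]^T[S,u]=\begin{bmatrix}Y^TS&0\\ w^TS&w^Tu\end{bmatrix}.$$

When $S^Tw=0$, the projector for the joint pair is the product of the two separate projectors, and the projector for $(u,w)$ fixes $S$. The joint update is then $\mathcal U(\mathcal U(K;S,Y);u,w)$. Now apply Lemma 2.1. □

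For $k=1$ the pair $(u,w)$ is a multiple of $(s,y)$, so (1) keeps $u$ and $w$ away from orthogonality. For $k\ge2$ it is a difference of secant pairs, and this protection is lost. The next lemma describes the consequence.

LEMMA 2.3. (Rank-Collapse Lemma) *Let $K$ be positive definite and $\beta>0$. Let $\gamma$ and $\nu$ be nonzero vectors such that $u:=-K\gamma$ is orthogonal to $\nu$. For $\tau>0$ put*

$$w_\tau:=\beta\nu-\tau\gamma,\qquad K_\tau:=\mathcal U(K;u,w_\tau),\qquad d_\tau:=-K_\tau(\gamma+w_\tau).$$

*Then the following hold as $\tau\to0$.*

1. *$d_\tau/\|d_\tau\|\to u/\|u\|$.*
2. *If compatible pairs $(S_\tau,Y_\tau)$ converge to a compatible pair $(S_0,Y_0)$ and $d_\tau\in\operatorname{span}(S_\tau)$, then $\mathcal U(K_\tau;S_\tau,Y_\tau)\to\mathcal U(K/\nu;S_0,Y_0)$.*

*Proof.* Put $q:=\gamma^TK\gamma$, $\lambda:=\nu^TK\nu$ and $N:=K/\nu-uu^T/q$. Then

$$K=N+uu^T/q+K\nu\nu^TK/\lambda,\qquad N\gamma=N\nu=0.$$

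Since $u^Tw_\tau=\tau q$, the projector for $(u,w_\tau)$ fixes $N$, annihilates $u$, and maps $K\nu$ to

$$h_\tau:=K\nu-\frac{\beta\lambda}{\tau q}\,u.$$

Hence

$$K_\tau=K/\nu+\frac{h_\tau h_\tau^T}{\lambda}+\frac{1-\tau}{\tau q}\,uu^T. \tag{8}$$

Multiplying (8) by $(1-\tau)\gamma+\beta\nu$ gives

$$\tau d_\tau=(1-\tau)u-\beta h_\tau=\Big(1-\tau+\frac{\beta^2\lambda}{\tau q}\Big)u-\beta K\nu. \tag{9}$$

This proves part 1.

The projectors $\Pi_\tau$ of the pairs $(S_\tau,Y_\tau)$ are bounded and annihilate $d_\tau$. The last expression in (9) shows that $\Pi_\tau u=O(\tau)$. The middle expression then shows that $\Pi_\tau h_\tau=O(\tau)$. By (8), $\Pi_\tau(K_\tau-K/\nu)\Pi_\tau^T=O(\tau)$, which proves part 2. □

For example, take $K=I$, $\gamma=(1,0)^T$, $\nu=(0,1)^T$ and $\beta=1$. Then

$$K_\tau^{-1}=\begin{bmatrix}\tau&-1\\-1&1+1/\tau\end{bmatrix}.$$

Follow this by an update along $d_\tau$ with the harmless data $y=s$. Both updates preserve positive definiteness, yet the resulting inverse matrices tend to $\operatorname{diag}(1,0)$.

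To repeat this operation, we need to reduce a nearly singular matrix without changing it much.

LEMMA 2.4. *Let positive definite matrices $K_m$ converge to a matrix $K$ whose null space is spanned by $\nu\neq0$. Let $Z_m\to Z$, where $KZ$ has full column rank. Then there are vectors $\nu_m\to\nu$ such that $\nu_m^TK_mZ_m=0$ and $K_m/\nu_m\to K$.*

*Proof.* The least eigenvalue $\lambda_m$ of $K_m$ tends to zero, and it has eigenvectors $v_m\to\nu$. The matrices $Z_m^TK_mZ_m$ have a nonsingular limit. Set

$$\nu_m:=v_m-\lambda_mZ_m(Z_m^TK_mZ_m)^{-1}Z_m^Tv_m.$$

Then $\nu_m\to\nu$ and $\nu_m^TK_mZ_m=0$. Also $K_m\nu_m=O(\lambda_m)$ and $\nu_m^TK_m\nu_m\ge\lambda_m\|\nu_m\|^2$. Therefore $K_m-K_m/\nu_m=O(\lambda_m)$. □

Finally, we recall a standard consequence of (1) and (3). A Wolfe step of length $\theta$ along a unit descent direction $d$, from a point with gradient $g$, satisfies

$$(1-\eta_2)|g^Td|/L\le\theta\le2|g^Td|/\mu. \tag{10}$$

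## 3. Main Results.

A *standard line search* is a deterministic rule that returns a step length satisfying (3), and returns $\alpha=1$ whenever that value satisfies the strong Wolfe conditions. It may use the whole restriction of $f$ to the current search line. It may also use the iterates so far, with their function values and gradients.

We write $\|\phi\|_r$ for the supremum over $R^n$ of the operator norms of the derivatives of $\phi$ of orders $0,\dots,r$.

THEOREM 3.1. (Nonconvergence Theorem) *Let $k\ge2$, $n\ge k+2$, $r\ge2$, $0<\varepsilon\le1/2$ and $0\ne x_0\in R^n$. Fix a standard line search. There is a compactly supported $C^\infty$ function $\phi$ that vanishes near $x_0$ and has $\|\phi\|_r<\varepsilon$, such that the $k$-secant method for*

$$f(x)=\tfrac12\|x\|^2+\phi(x),$$

*started at $x_0$ with $H_0=I=\nabla^2f(x_0)$, has the following properties.*

1. *The run is infinite and compatible.*
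2. *$\alpha_j=1$ unless $k+2$ divides $j+1$.*
3. *The iterates converge to a point $x_\infty$ with $\nabla f(x_\infty)\ne0$.*

We build $f$ while the method runs, in stages of $k+2$ iterations. The first $k$ iterations of a stage prepare a nearly dependent set of steps. The last two apply Lemma 2.3. The following definitions organize the construction.

**States.** A *state* is a list $\sigma=(p,x,K,S,Y)$. Here $p$ is a quadratic polynomial with positive definite Hessian $A$, and $x$ is a point. The matrix $K$ is positive semi-definite, $(S,Y)$ is a compatible pair with at most $k-1$ columns, and $KY=S$. We put $g:=\nabla p(x)$ and $\hat x:=x-Kg$, and define $c,\gamma,u,q$ by (6). Convergence of states means convergence of each entry. A state is

- *regular* if $u\ne0$;
- *confined*, with normal $\nu$, if $K=A^{-1}/\nu$, $AS=Y$ and $S^T\nu=0$;
- *critical* if it is confined, $S$ has $k-1$ columns, $u=0$, and the first entry of $c$ is nonzero.

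In a confined state,

$$\nabla p(\hat x)=\frac{\nu^TA^{-1}g}{\nu^TA^{-1}\nu}\,\nu. \tag{11}$$

Thus $\hat x$ minimizes $p$ on the hyperplane through $x$ with normal $\nu$. If $Kg\neq0$, the unit step minimizes $p$ along the search line, and so satisfies the strong Wolfe conditions for $p$ with strict inequalities. A confined state is regular if and only if $g\notin\operatorname{span}(Y,\nu)$.

**Partial runs.** A *partial run* of length $j$ consists of a smooth function $f$, the first $j$ iterations of the method on $f$, a state, and a closed ball $B$. We require the following.

- The iterations are compatible.
- The state has $x=x_j$ and $K=H_j^{-1}$, and $S,Y$ hold the last $\min(j,k-1)$ steps and gradient differences.
- The functions $f$ and $p$ agree on $B$, and have the same value and gradient at $x$.
- The ball is *free*: it contains none of $x_0,\dots,x_j$, and it meets no earlier search line on which the unit step failed the strong Wolfe conditions.

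A change of $f$ supported in a free ball does not alter the iterations already made. All our changes together will have $\|\cdot\|_2$ norm below $1/2$, so (1) always holds with $\mu=1/2$ and $L=3/2$.

**Moves.** For each closed ball $B$, fix a smooth cutoff $\chi_B$ that is supported in $B$ and equals one on the concentric ball $\frac12B$ of half the radius. Suppose that the point $\hat x$ of a state is interior to $\frac12B$.

A *move in $B$* is specified by a vector $g_+$ and a positive definite matrix $A_+$. Let $p_+$ be the quadratic with value $p(\hat x)$, gradient $g_+$ and Hessian $A_+$ at $\hat x$. Put $s:=\hat x-x$ and $y:=g_+-g$. The new state consists of $p_+$, the point $\hat x$, the matrix $\mathcal U(K;[S,s],[Y,y])$, and the last $k-1$ columns of $[S,s]$ and $[Y,y]$ (all of them, if there are fewer).

Given $r$ and a tolerance $\delta>0$, the move is *legal* if

- $\|\chi_B(p_+-p)\|_r<\delta$;
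- the values $p(x),p(\hat x)$ and the gradients $g,g_+$ satisfy the strong Wolfe conditions strictly;
- $([S,s],[Y,y])$ is compatible.

By Lemma 2.2, legality consists of the equation $S^Tg_+=0$ together with strict inequalities.

For a partial run with free ball $B$, we carry out a legal move by adding $\chi_B(p_+-p)$ to $f$. The line search then accepts the unit step, so the move is an actual iteration. Any closed ball in $\frac12B$ that misses the new iterate is free for the longer run.

In the next three lemmas, $n\ge k+2$, and $r$ and $\delta$ are arbitrary but fixed.

LEMMA 3.2. (Preparation Lemma) *Let $\sigma_0$ be a regular confined state with normal $\nu$, and let $B_0$ be a ball centered at its point $\hat x$. There are legal moves $\sigma_0\to\cdots\to\sigma_{k-1}$, a continuous family of legal moves $\sigma_{k-1}\to\sigma_k(t)$ for $0\le t\le t_0$ with $t_0>0$, and balls $B_1,\dots,B_k$, with the following properties.*

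1. *All these states are confined with normal $\nu$. The state $\sigma_k:=\sigma_k(0)$ is critical, and all the others are regular.*
2. *The moves from $\sigma_i$ are made in $B_i$. The ball $B_{i+1}\subset\frac12B_i$ is centered at the point $\hat x$ of $\sigma_{i+1}$ and misses its point $x$.*
3. *If $A\nu=\nu$ and $\nu^Tg=0$ in $\sigma_0$, then the same holds in all these states.*

*Every one of these moves uses*

$$A_+^{-1}=\mathcal U(A^{-1};[S,s],[Y,y]). \tag{12}$$

*Proof.* Consider any regular confined state. Let $V$ be the orthogonal complement of $\operatorname{span}(S,\nu)$, so that $\dim V\ge n-k\ge2$. For $0\ne e\in V$, define the *$e$-move* by $g_+:=\nabla p(\hat x)+e$ and (12).

By (11), $S^Tg_+=0$. Also $[Y,y]=[AS,As+e]$, and $[S,s]$ has full column rank. As $e\to0$, Lemma 2.1 gives $A_+\to A$, and hence $p_+\to p$. So the move is legal for small $e$.

By Lemma 2.1, the new state is confined with normal $\nu$. Its step is $-K_+e$, where $K_+$ is its matrix. This step is nonzero and tends to zero with $e$, so the next ball can be chosen as in part 2.

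If $A\nu=\nu$ and $\nu^Tg=0$, then $g_+=e$, and all columns of $[S,s]$ and $[Y,y]$ are orthogonal to $\nu$. Then (12) gives $A_+\nu=\nu$. This proves part 3.

We claim that the new state is regular whenever

$$e\notin\operatorname{span}(\gamma,\nu). \tag{13}$$

Otherwise $g_+\in\operatorname{span}(Y,y,\nu)$, so $(1-\xi)g_++\xi g\in\operatorname{span}(Y,\nu)$ for some $\xi$. Projecting along $\operatorname{span}(Y)$ onto the orthogonal complement of $S$ gives

$$(1-\xi)e+\xi\gamma\in\operatorname{span}(\nu).$$

For $\xi=1$ this contradicts the regularity of the old state. For $\xi\ne1$ it contradicts (13). This proves the claim.

The subspace $V\cap\operatorname{span}(\gamma,\nu)$ has dimension at most one, and $V\cap s^\perp$ has codimension one in $V$. Their intersection is zero, because $s^T\gamma=-q\ne0$ and $s^T\nu=0$. We can therefore satisfy (13) either with $e^Ts=0$ or with $e^Ts\ne0$.

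Let the move from $\sigma_{i-1}$ to $\sigma_i$ have step $s_{i-1}$, gradient difference $y_{i-1}$ and perturbation $e_i$. Choose small $e_1,\dots,e_{k-1}$ in turn, each satisfying (13), with

$$e_1^Ts_0=0,\qquad e_i^Ts_{i-1}\ne0\quad(2\le i\le k-1). \tag{14}$$

Since each perturbation belongs to the current space $V$, we also have

$$e_i^Ts_l=0\qquad(0\le l\le i-2). \tag{15}$$

Write $\equiv$ for equality modulo $\nu$. For $i\ge1$, the gradient $g_i$ of $\sigma_i$ satisfies $g_i\equiv e_i$. Regularity of $\sigma_{k-1}$ shows that $g_0,\dots,g_{k-1}$ are independent modulo $\nu$. Thus $e_1,\dots,e_{k-1}$ are independent, and there is a nonzero vector

$$a=\sum_{i=1}^{k-1}a_ie_i$$

orthogonal to $s_1,\dots,s_{k-2}$.

We must have $a_1\ne0$. Indeed, if the first nonzero coefficient were $a_l$ with $l\ge2$, then (14) and (15) would give $a^Ts_{l-1}\ne0$. The same relations show that $a^Ts_0=0$.

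For the state $\sigma_{k-1}$, it follows that $a\in V$ and $a\in\operatorname{span}(Y,g,\nu)$. Hence $a\in\operatorname{span}(\gamma,\nu)$. Scale $a$ so that the $a$-move is legal, the next ball can be chosen, and $|\sum a_i|<1$.

Choose $b\in V\setminus\operatorname{span}(\gamma,\nu)$, and let $\sigma_k(t)$ be the result of the $(a+tb)$-move. For small $t>0$ this move is legal, and its result is regular by (13).

For $t=0$, substitute $g_i=g_k-\sum_{l=i}^{k-1}y_l$ into $g_k\equiv\sum a_ig_i$. This gives

$$\Big(1-\sum_i a_i\Big)g_k\equiv-\sum_{l=1}^{k-1}(a_1+\cdots+a_l)\,y_l.$$

The matrix $Y$ of $\sigma_k(0)$ is $[y_1,\dots,y_{k-1}]$. Thus $u=0$, and the first entry of $c$ is $a_1/(1-\sum a_i)\ne0$. □

A confined state has a singular matrix, so it never occurs in an actual run. We approach such states instead. A *trapped family* is a sequence of partial runs of equal length, with a common free ball, whose states converge to a regular confined state with $\hat x$ at the center of that ball.

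LEMMA 3.3. (Trapping Lemma) *Let $R_1,R_2,\dots$ be partial runs of equal length, with regular states and a common free ball $B$. Suppose that each is supplied with a vector $\nu\ne0$ orthogonal to its $S$ and $u$, and that these vectors converge to $\nu_*\neq0$. Suppose also that, after $K$ is replaced by $K/\nu$, the states converge to a critical state $\sigma_*$ with normal $\nu_*$ and with $\hat x_*$ at the center of $B$.*

*Then some $R_i$ has a trapped family of continuations. Each continuation consists of one legal move and one further iteration. The new iterates and the new ball lie in $B$. If the matrices $K^{-1}$ of the $R_i$ are bounded, the limit state of the family can be taken to satisfy $\nabla p(\hat x)\ne0$.*

*Proof.* We suppress the index $i$ and mark limits as $i\to\infty$ by an asterisk. We first prepare the data, then fix $i$, and only then let the parameter $\tau$ of Lemma 2.3 tend to zero.

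*The data.* Put $K^\circ:=K/\nu$. Since $\nu$ is orthogonal to $S$ and $u$, the matrices $K^\circ$ and $K$ give the same $c,\gamma,u,q$ and $\hat x$. In particular $u\to0$. The nonzero eigenvalues of $K^\circ$ stay away from zero, so

$$q=O(\|u\|^2). \tag{16}$$

Put $\beta:=\|u\|^{1/2}$ and $\bar u:=u/\|u\|$. Passing to a subsequence, assume that $\bar u\to\bar u_*$. By (7), $S_*^TA_*\bar u_*=0$.

For $\tau\ge0$ set

$$s:=Sc+u,\qquad y(\tau):=Yc+\beta\nu-\tau\gamma.$$

Let $S'$ and $Y'(\tau)$ be $[S,s]$ and $[Y,y(\tau)]$ with the first column deleted. The matrix $Y'(\tau)^TS'$ is symmetric, because $\beta\nu-\tau\gamma$ is orthogonal to $S$. Since the first entry of $c_*$ is nonzero, $S'$ converges to a basis $S'_*$ of $\operatorname{span}(S_*)$. Moreover,

$$Y'(0)\to A_*S'_*,\qquad Y'(0)^T\bar u=0.$$

Let $E$ be the span of $\gamma$, $\nu$ and all columns of $Y'(0)$ except the first. For large $i$ the matrix $S'^TY'(0)$ is nonsingular. Hence $E$ meets the orthogonal complement of $S'$ in dimension at most two. That complement has dimension $n-k+1\ge3$. We can therefore choose vectors $z$ such that

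$$S'^Tz=0,\qquad z\notin E,\qquad z\to A_*\bar u_*. \tag{17}$$

Put $S'':=[S',\bar u]$ and $Y'':=[Y'(0),z]$. The matrix $Y''^TS''$ is symmetric. The limit $S''_*$ has full column rank, and $Y''\to A_*S''_*$. So $(S'',Y'')$ is compatible for large $i$.

Write $A_*^{-1}=K_*+vv^T$, where $v^T\nu_*\ne0$. For large $i$, the matrix $K^\circ+vv^T$ is positive definite and $(K^\circ+vv^T)/\nu=K^\circ$. Define

$$A'^{-1}:=\mathcal U(K^\circ+vv^T;S'',Y''),\qquad K':=\mathcal U(K^\circ;S'',Y'').$$

Since $S''^T\nu=0$, Lemma 2.1 gives

$$K'=A'^{-1}/\nu,\qquad A'S''=Y'',\qquad A'\to A_*,\qquad K'\to K_*. \tag{18}$$

Let $p'$ be the quadratic with value $p(\hat x)$, gradient $\gamma+\beta\nu$ and Hessian $A'$ at $\hat x$. Since $u_*=0$, we have $\nabla p_*(\hat x_*)=\gamma_*$. Hence $p'-p\to0$. Also $K'\gamma\to K_*\gamma_*=0$ and $K_*g_*=-S_*c_*\ne0$.

*The choice of $i$.* Using these limits and (16), fix $i$ so large that

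- $\|\chi_B(p'-p)\|_r<\delta$;
- the unit step, with new gradient $\gamma+\beta\nu$, satisfies the strong Wolfe conditions strictly;
- the closed ball of radius $5q/\|u\|$ about $\hat x$, and the point $\hat x':=\hat x-K'\gamma$, lie in the interior of $\frac12B$.

*The two iterations.* For $\tau>0$, make the move

$$g_+:=(1-\tau)\gamma+\beta\nu,\qquad A_+^{-1}:=\mathcal U(A'^{-1};S',Y'(\tau)).$$

Its gradient difference is $y(\tau)$. The vector $w$ of Lemma 2.2 is $\beta\nu-\tau\gamma$, which satisfies $S^Tw=0$ and $u^Tw=\tau q>0$. As $\tau\to0$, we have $A_+\to A'$ and $p_+\to p'$. The move is therefore legal for small $\tau$. The matrix it produces is the matrix $K_\tau$ of Lemma 2.3.

Let $\bar d_\tau$ be the next search direction, normalized to unit length. By Lemma 2.3,

$$\bar d_\tau\to\bar u,\qquad g_+^T\bar d_\tau\to-q/\|u\|.$$

Let the line search return the step $\theta_\tau\bar d_\tau$. By (10), for small $\tau$ the length $\theta_\tau$ lies in a fixed compact subinterval of $(0,5q/\|u\|)$. The step therefore ends in $\frac12B$, where $f=p_+$.

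Up to scaling of the last column, the pair used in the next update is

$$\big([S',\bar d_\tau],\ A_+[S',\bar d_\tau]\big).$$

It converges to $(S'',Y'')$ and is compatible for small $\tau$. By Lemma 2.3, the updated inverse matrix converges to $K'$.

Choose a sequence $\tau\to0$ along which $\theta_\tau\to\theta>0$. The resulting states converge to a state $\sigma'$ with quadratic $p'$, point $\hat x+\theta\bar u$, matrix $K'$, and gradient

$$g'=\gamma+\beta\nu+\theta z.$$

Its pair consists of the last $k-1$ columns of $[S',\theta\bar u]$ and $[Y'(0),\theta z]$. By (18), $\sigma'$ is confined with normal $\nu$.

If $\sigma'$ were not regular, $\gamma$ would be a combination of $z$, $\nu$ and the columns of $Y'(0)$ other than the first. A nonzero coefficient of $z$ would contradict $z\notin E$. A zero coefficient would give $u^T\gamma=0$, which is also false. Thus $\sigma'$ is regular.

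*The new ball.* The unit step from $\sigma'$ ends at $\hat x+\theta\bar u-K'g'=\hat x'$. By regularity, $K'g'$ is not a multiple of $\bar u$. So $\hat x'$ does not lie on the line $\hat x+R\bar u$.

A small closed ball about $\hat x'$ lies in $\frac12B$ and misses this line. For small $\tau$ it also misses the line $\hat x+R\bar d_\tau$, which contains both new iterates. It is therefore a common free ball, and we have a trapped family.

Finally, since $\nu^TA'^{-1}z=\nu^T\bar u=0$, formula (11) gives

$$\nabla p'(\hat x')=\Big(\beta+\frac{\nu^TA'^{-1}\gamma}{\nu^TA'^{-1}\nu}\Big)\nu.$$

If $K^{-1}$ is bounded, then $\gamma=O(\|u\|)=o(\beta)$ as $i\to\infty$. This gradient is then nonzero, provided $i$ was chosen large enough. □

The two lemmas combine to reproduce a trapped family.

LEMMA 3.4. (Continuation Lemma) *Some member of any trapped family has a trapped family of continuations, each consisting of $k+1$ legal moves and one further iteration. The new iterates and the new ball lie in the old ball.*

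*Proof.* Let the family be $R_1,R_2,\dots$, with limit state $\sigma_0$. Apply Lemma 3.2 to $\sigma_0$, and fix $t\in(0,t_0]$.

Imitate those $k$ moves starting from $R_m$. Use the same balls and the same matrices $A_+$. Replace each $g_+$ by its orthogonal projection onto the orthogonal complement of the current $S$. Then $S^Tg_+=0$ holds exactly.

By induction on the moves, all the data converge to those of Lemma 3.2 as $m\to\infty$. The remaining conditions for legality are strict inequalities. Thus, for large $m$, the moves are legal and the balls $B_1,\dots,B_k$ are free in turn.

The final states converge to the regular state $\sigma_k(t)$, so they are regular for large $m$. Apply Lemma 2.4 with $Z_m=[Y,g]$. It supplies vectors $\nu_m\to\nu$, orthogonal to $S$ and $Kg$ and hence to $u$. After $K$ is replaced by $K/\nu_m$, the states still converge to $\sigma_k(t)$.

Now choose $t_i\to0$ with $t_i>0$. For each $i$, choose $m$ so large that this last state is within $1/i$ of $\sigma_k(t_i)$ and $\|\nu_m-\nu\|<1/i$. The resulting partial runs satisfy the hypotheses of Lemma 3.3, with ball $B_k$ and critical state $\sigma_k(0)$. □

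*Proof of Theorem 3.1.* Let $f_0(x):=\frac12\|x\|^2$, and choose a unit vector $\nu$ orthogonal to $x_0$. The state with $p=f_0$, $x=x_0$, $K=I/\nu$ and empty $S,Y$ is regular and confined, and it has $\hat x=0$. Apply Lemma 3.2 with $\delta=\varepsilon/(2k+2)$ and a ball about $0$ that misses $x_0$.

By part 3 of that lemma, $A\nu=\nu$ and $\nu^Tg=0$ throughout. Thus $A^{-1}$ and $A^{-1}/\nu$ give the same steps and the same vectors $u$. By (12), replacing $K$ by $A^{-1}$ in every state turns these moves into an actual partial run with $H_0=I$.

Let $t\to0$ through positive values. These runs satisfy the hypotheses of Lemma 3.3 with the fixed vector $\nu$, and their matrices $K^{-1}=A$ are bounded. We obtain a trapped family $\mathcal F_1$ whose limit state has $\nabla p(\hat x)\ne0$. Shrink its ball $B^1$ and discard finitely many members. We may then assume that, for some $\rho>0$, every member satisfies

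$$\|\nabla f\|\ge2\rho\quad\text{on }B^1. \tag{19}$$

For $l=1,2,\dots$, apply Lemma 3.4 to $\mathcal F_l$, with $r+l$ in place of $r$ and with

$$\delta=\frac{2^{-l}\min(\varepsilon/2,\rho)}{k+1}.$$

This selects a member $R^l$ of $\mathcal F_l$ and a trapped family $\mathcal F_{l+1}$ of its continuations. Shrink the new ball $B^{l+1}\subset B^l$ so that its radius is below $1/l$.

Each $R^{l+1}$ continues $R^l$. The sum $\phi$ of all changes made along these runs converges in every norm $\|\cdot\|_{r+l}$. It is smooth, has $\|\phi\|_r<\varepsilon$, and is supported in the initial ball.

All changes after $R^l$ are supported in the ball $B^l$, which is free for $R^l$. The run on $f=f_0+\phi$ therefore begins with $R^l$, for every $l$. This proves parts 1 and 2.

The iterates after $R^l$ lie in $B^l$, so they converge to a point $x_\infty\in B^1$. The changes after $R^1$ alter the gradient by at most $\rho$. By (19), $\|\nabla f(x_\infty)\|\ge\rho$. □

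Some restriction on the line search is necessary in Theorem 3.1, as the following observation shows.

PROPOSITION 3.5. *With exact line searches, every compatible run of the $k$-secant method is a run of the ordinary BFGS method.*

*Proof.* Suppose that the current gradient is orthogonal to the retained steps $S$, as is vacuously true at the start. Then $c=0$, so $(s,y)=\alpha(u,w)$ in Lemma 2.2, and the update is the ordinary one. Compatibility gives $S^Tg_+=S^Tg+\alpha S^Tw=0$, and the exact search gives $s^Tg_+=0$. The assertion follows by induction. □

Powell's theorem allows any Wolfe steps. For $k=2$, the last two results identify the first dimension in which its analogue fails.

THEOREM 3.6. (Three Variables) *Let $k=2$ and $n=3$, and let $r,\varepsilon,x_0$ be as in Theorem 3.1. There are a function $\phi$ as in that theorem and step lengths satisfying the strong Wolfe conditions for which conclusions 1 and 3 hold.*

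*Proof.* We now choose the step lengths ourselves, and make three changes in the preceding proof.

First, the dimension was used in Lemma 3.3 only to obtain (17). Here $S'=s$ and $E=\operatorname{span}(\gamma,\nu)$. Since $s^T\gamma=-q\ne0$, the space $E$ meets the plane $s^\perp$ in a line. So (17) can still be satisfied.

Second, fix $\omega\in(1-\eta_2,1)$. In the last iteration of Lemma 3.3, take $\omega$ times the step that minimizes $p_+$ along the search line. This is a strong Wolfe step. It gives $\bar u^Tg'=-(1-\omega)q/\|u\|\neq0$. Thus every stage after the first starts from a limit state with $S^Tg\ne0$.

Third, replace Lemma 3.2 by a single shortened move. Choose $b\ne0$ orthogonal to $S$ and $\nu$, and, in the first stage, also to $x_0$. In either case $b\notin\operatorname{span}(g,\nu)$.

Take $\alpha<1$ so close to $1$ that $x_+:=x-\alpha Kg$ is interior to $\frac12B_0$ and satisfies the strong Wolfe conditions for $p$ strictly. Let $p_+$ have value $p(x_+)$, gradient $g_+:=\nabla p(x_+)+tb$, and Hessian given by (12), all at $x_+$.

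As before, for small $t\ge0$ the change of $f$ is within tolerance, the step satisfies the strong Wolfe conditions strictly, the pair is compatible, and the new state is confined. Part 3 of Lemma 3.2 also persists. Modulo $\nu$,

$$g_+\equiv(1-\alpha)g+tb,\qquad y\equiv-\alpha g+tb.$$

For $t>0$ these vectors are independent, so the new state is regular. For $t=0$ it is critical, with $c=(1-\alpha)/\alpha$. In that case $\hat x$ is unchanged and differs from $x_+$, so the next ball can be centered there.

When imitating this move in Lemma 3.4, project $g_+-(1-\alpha)g$ instead of $g_+$, as Lemma 2.2 requires. The rest of the proof is unchanged. □

The proof in two variables uses the determinant, as does Powell's proof [12], but it needs no bound on the trace.

THEOREM 3.7. (Two Variables) *Let $k=n=2$, and let $f$ satisfy (1). Every infinite compatible run with Wolfe steps converges to the minimizer.*

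*Proof.* Suppose not. Since $f(x_j)$ decreases, (1) implies that $\|g_j\|$ is bounded above and away from zero. Write $a\asymp b$ when $a/b$ lies between positive constants independent of $j$. By (10) and (3),

$$|g_j^Ts_j|\asymp\|s_j\|^2,\qquad s_j\to0. \tag{20}$$

Apply (6) and Lemma 2.2 with $K=K_j:=H_j^{-1}$, $g=g_j$, $S=s_{j-1}$, $Y=y_{j-1}$ and $\alpha=\alpha_j$. By (1), $Y^TS\asymp\|S\|^2$ and $\|Y\|\asymp\|S\|$. By (20), $S^Tg=O(\|S\|^2)$. Hence $c=O(1)$ and $\|\gamma\|\asymp1$ for large $j$.

In the plane, $\gamma\perp S$ and $u\perp Y$. The lines spanned by $\gamma$ and $u$ therefore make the same angle as those spanned by $S$ and $Y$. This angle stays away from $\pi/2$, so $q\asymp\|u\|$.

Now (20) reads

$$\alpha(c^2\,Y^TS+q)\asymp\|s_j\|^2. \tag{21}$$

Thus $\alpha\|u\|=O(\|s_j\|^2)$. Since $s_j=\alpha(cS+u)$, we obtain $\|s_j\|\asymp\alpha|c|\|S\|$. Substituting this into (21) shows that $\alpha$ is bounded away from zero. It follows that $u\to0$. Also $\alpha w=y_j-\alpha cY=O(\|s_j\|)$, so $w\to0$.

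By Lemma 2.2 and the determinant formula for the ordinary BFGS update,

$$\frac{\det K_{j+1}}{\det K_j}=\frac{u^TK_j^{-1}u}{u^Tw}\ge\frac{q}{\|u\|\,\|w\|}\longrightarrow\infty.$$

On the other hand, $K_j[Y,\gamma]=[S,-u]$ and

$$|\det[Y,\gamma]|=\|\gamma\|\,Y^TS/\|S\|\asymp\|S\|.$$

Hence $\det K_j=O(\|u\|)\to0$, a contradiction. □

## 4. Summary and Conclusions.

The criterion of [2] guarantees that each higher rank reduction and restoration returns a positive definite matrix. Theorem 3.1 shows that for $k\ge2$ and $n\ge k+2$ this guarantee cannot be strengthened to convergence. That remains so if one also assumes exact secant equations, a standard line search, the exact initial Hessian, and a smooth objective arbitrarily close to a perfectly conditioned quadratic. The cause is that $Y^TS$ may be nonsingular by an arbitrarily small margin, so that two legitimate updates together come arbitrarily close to removing a direction from the inverse matrix.

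For $k=2$, Powell's theorem extends to compatible runs in two variables and fails in every higher dimension. We have not settled the dimensions $n=k$ and $n=k+1$ when $k\ge3$. Nor do we know whether a standard line search can fail when $k=2$ and $n=3$.

The examples are worst cases in exact arithmetic, and the function in Theorem 3.1 depends on the line search. They do not apply to methods that discard nearly dependent steps. They show that such a safeguard cannot simply be omitted, even when every $Y^TS$ is symmetric positive definite.
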